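# Reducing the Elastic Generalized Assignment Problem to the Standard Problem with Shared Additional Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Büther and Briskorn replace the continuous capacity variable of a 0-1 knapsack problem by binary coded items. They ask whether this carries over to the elastic generalized assignment problem, which has one such variable for each of $m$ agents. For integer weights and bounds, and ranges of length $U$, separate binary codes take $m\lceil\log_2(U+1)\rceil$ additional jobs. We show that the agents can share these jobs, and we determine how much this saves.

We consider exact reductions that add jobs and raise capacities, but neither alter the original jobs nor depend on their weights. The least number of additional jobs is $(1+o(1))\,m\log(U+1)/\log(m+1)$ whenever $\log(U+1)/\log(m+1)\to\infty$. For arbitrary integer ranges it lies between $\max\{\kappa,m\}$ and $(1+\varepsilon)(\kappa+m)+C_\varepsilon$, where $\kappa$ is an explicit entropy bound. The upper bounds are proved by probabilistic constructions.

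**Keywords:** elastic generalized assignment problem, knapsack problem with a continuous variable, reformulation, binary representation, lower bound, entropy

## 1 Introduction

The elastic generalized assignment problem (eGAP) asks for an assignment of jobs to $m$ agents whose capacities can be bought or sold within given limits, see Nauss [7]. With fixed capacities it is the generalized assignment problem (GAP). With one agent and optional jobs it is the 0-1 knapsack problem with a single continuous variable (KPC).

Büther and Briskorn [4] remove the continuous variable of the KPC by adding items that represent sold capacity. They require the number of these items to be as small as possible, and their binary code achieves this. In their outlook they ask whether the method extends to the eGAP, and Büther [3] subsequently carried it over. If the adjustment of agent $i$ has a range of length $U_i$, coding each agent separately takes $\sum_i\lceil\log_2(U_i+1)\rceil$ jobs. We know of no smaller general construction.

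For several agents, however, counting no longer shows that binary coding is optimal. An additional job can go to any agent or to none, so it has $m+1$ states. Each agent sees only whether it receives the job. This is a deterministic broadcast channel, known for $m=2$ as the Blackwell channel. The capacity regions of such channels were found by Marton [6] and Pinsker [9]; see Qiu et al. [10] for zero-error codes. These codes do not give reductions, because their decoders are arbitrary functions. A capacity constraint can only add weights. Moreover, agent $i$ must be able to sell every integer amount from $0$ to $U_i$, and must never profit from selling more.

We show that the broadcast limit is nevertheless attainable, up to a factor $1+\varepsilon$ and about one job per agent. For integer data and large equal ranges, binary coding can thus be improved by a factor $\log_2(m+1)$. No larger factor is possible for reductions that leave the original jobs unchanged and do not depend on their weights.

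Section 2 defines these reductions and section 3 gives lower bounds. Sections 4 and 5 construct codes for a bounded and for an arbitrary number of agents. Section 6 concludes.

## 2 Model Formulation and First Insights

Let $I=\{1,\dots,m\}$ be the set of agents and $N$ the set of original jobs. The eGAP is

$$\max\ \sum_{i\in I}\sum_{j\in N}p_{ij}x_{ij}-\sum_{i\in I}c_is_i \tag{1}$$

$$\text{s.t.}\quad \sum_{j\in N}w_{ij}x_{ij}\le b_i+s_i,\qquad l_i\le s_i\le u_i,\qquad \sum_{i\in I}x_{ij}=1,\qquad x_{ij}\in\{0,1\}. \tag{2}$$

Nothing below changes if original jobs are optional. Throughout, $c_i>0$, and $w_{ij}\ge0$, $b_i$, $l_i$, $u_i$ are integers with $-b_i\le l_i<u_i$. Logarithms are to base 2, and $v(S)$ denotes the sum of the entries of a vector $v$ over a set $S$. We put

$$U_i=u_i-l_i,\qquad L_i=\log(U_i+1),\qquad B_i=b_i+u_i,\qquad r_i=B_i-\sum_{j\in N}w_{ij}x_{ij}.$$

An assignment $x$ is feasible if and only if $r\ge0$. The best adjustment is then $s_i=u_i-\min\{r_i,U_i\}$.

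A *replacement* deletes the variables $s_i$, sets the capacities to $B_i+\Delta_i$ with $\Delta_i\ge0$, and adds a set $J$ of jobs. Each additional job has a nonnegative weight and a profit for each agent, and may stay unassigned. If the GAP requires every job to be assigned, we add a dummy agent with capacity 0 and zero profits. For this agent additional jobs weigh 0 and original jobs weigh 1.

Let $G(r)$ be the largest profit of a packing of additional jobs into the capacities $r_i+\Delta_i$, or $-\infty$ if there is none. Fix $M>\sum_{i,j}|p_{ij}|$. The replacement is *exact* if there is a constant $G_0$ such that all integer vectors $r\le B$ satisfy

$$G(r)=G_0+\sum_{i\in I}c_i\min\{r_i,U_i\}\qquad\text{if } r\ge0, \tag{3}$$

$$G(r)\le G_0-M\qquad\text{otherwise.} \tag{4}$$

Then all feasible assignments keep their values up to a common constant, and every infeasible assignment is worse than every feasible one. Let $k^*$ be the least number of jobs in an exact replacement.

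We obtain replacements from the following objects. A *code* on $J$ gives each agent $i$ nonnegative integer *values* $a_{ij}$, $j\in J$, and a system of linear equations with nonnegative integer coefficients. A set $Y\subseteq J$ is *admissible* for $i$ if its incidence vector solves this system. We require:

- **(i)** $a_i(Y)\le U_i$ for every set $Y$ admissible for $i$.
- **(ii)** For every integer vector $0\le r\le U$ there are pairwise disjoint sets $Y_i$, admissible for their agents, with $a_i(Y_i)=r_i$.

**Lemma 1.** *A code on $J$ yields an exact replacement with job set $J$.*

*Proof.* We aggregate the equations of agent $i$ in the usual way. Multiply them by distinct powers of an integer that exceeds all coefficient sums and right-hand sides, and add them. This gives one equivalent equation $\alpha_i(Y)=A_i$ with nonnegative integer coefficients.

Let $\Omega=1+\max_iB_i$ and $\Pi=M+\sum_ic_ia_i(J)$. For agent $i$, job $j$ gets weight $\Omega\alpha_{ij}+a_{ij}$ and profit $\Pi\alpha_{ij}+c_ia_{ij}$. Put $\Delta_i=\Omega A_i$ and $G_0=\Pi\sum_iA_i$.

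Since $r_i<\Omega$, every packing has $\alpha_i(Y_i)\le A_i$ for all $i$. If one of these inequalities is strict, the profit is at most $G_0-M$. Otherwise all sets are admissible and the capacity constraints read $a_i(Y_i)\le r_i$. This forces $r\ge0$, which proves (4). By (i) the profit is at most the right-hand side of (3), and by (ii) this bound is attained. □

A job is *private* to agent $i$ if its values and coefficients vanish for all other agents.

**Lemma 2.** *The range of an agent in a code can be extended from $V\ge0$ to $U\ge V$ with $\lceil\log\frac{U+1}{V+1}\rceil$ private jobs.*

*Proof.* A private job of value $a\le V+1$ that occurs in no equation extends the range to $V+a$. Repeat this with $a=\min\{V+1,U-V\}$. □

For $V=0$ this is the binary code of [4].

As an example of sharing, take 11 agents with $U_i=4$, for which binary coding uses 33 jobs. Let the jobs be the 25 points $(x,y)\in\mathbb F_5^2$, and give the agents distinct pairs $(\mu_i,\nu_i)\in\mathbb F_5^2$. Agent $i$ must take exactly one job, whose value is $(y-\mu_ix^2-\nu_ix)\bmod5$. Each value occurs at five points, and two such point sets of different agents share at most two points. By the Cauchy–Schwarz inequality, the sets of $h\le11$ agents cover at least $(5h)^2/(5h+2h(h-1))\ge h$ points. Hall's theorem gives (ii), so 25 jobs suffice.

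## 3 Lower Bounds on the Number of Jobs

### 3.1 Replacements without Capacity Increase

Binary coding has $\Delta=0$, and its jobs work for all base capacities $b$. Under these two conditions it is optimal.

**Theorem 1.** *If $\Delta=0$ and (3) holds for all integer vectors $r\ge0$, then $|J|\ge\sum_i\lceil L_i\rceil$.*

*Proof.* Let $q_{ij}$ be the profits of the additional jobs. Let $q_j\ge0$ be the best profit job $j$ can earn without using capacity, and put $g_{ij}=\max\{0,q_{ij}-q_j\}$. Then $G_0=\sum_jq_j$.

Making only $r_i$ large gives $\sum_jg_{ij}=c_iU_i$. Making all residuals large gives
$$\sum_j\max_ig_{ij}=\sum_ic_iU_i=\sum_j\sum_ig_{ij}.$$
Hence every job has $g_{ij}>0$ for at most one agent.

If only $r_i$ is nonzero, $G(r)-G_0$ is a subset sum of the numbers $g_{ij}$, $j\in J$. It takes $U_i+1$ values, so at least $\lceil L_i\rceil$ of these numbers are positive. □

### 3.2 Arbitrary Replacements

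Let $\pi$ be a probability distribution on $\{0,1,\dots,m\}$, where 0 stands for an unassigned job. Define

$$H_\pi(S)=\sum_{i\in S}\pi_i\log\frac1{\pi_i}+(1-\pi(S))\log\frac1{1-\pi(S)},\qquad 
\kappa=\min_\pi\ \max_{\emptyset\ne S\subseteq I}\frac{L(S)}{H_\pi(S)}. \tag{5}$$

A quotient with denominator 0 is infinite. The minimum exists by compactness.

**Theorem 2.** *An exact replacement with $k$ jobs satisfies*
$$k\ge\kappa\qquad\text{and}\qquad k\ge\sum_{i\in I}\left\lceil\frac{L_i}{\log(k+1)}\right\rceil\ge m.$$

*Proof.* For each integer vector $0\le r\le U$ fix an optimal packing $(Y_1,\dots,Y_m)$. The weight $\omega_i$ of $Y_i$ is at most $r_i+\Delta_i$. If $r_i\ge1$, it exceeds $r_i-1+\Delta_i$, because lowering $r_i$ by one lowers $G$. Thus $r_i=\max\{0,\lceil\omega_i-\Delta_i\rceil\}$ is a function of $Y_i$ alone.

The standard converse argument for broadcast channels now applies. Choose $r$ uniformly. Let $\pi^j$ be the distribution of the recipient of job $j$, and let $\pi$ be the average of the $\pi^j$. The vector $(r_i)_{i\in S}$ is determined by the recipients, even if all recipients outside $S$ are identified. Subadditivity and concavity of entropy give
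$$L(S)\le\sum_{j\in J}H_{\pi^j}(S)\le kH_\pi(S).$$
Hence $k\ge\kappa$.

At most $(k+1)^h$ subsets of $J$ have size at most $h$. So every agent has a value $r_i$ that forces $|Y_i|\ge\lceil L_i/\log(k+1)\rceil$. Choosing these values simultaneously proves the second bound. □

## 4 Shared Coding for a Bounded Number of Agents

This section proves the following theorem. Its last assertion leaves room for further agents in section 5.

**Theorem 3.** *For every $m_0$ and $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $m\le m_0$, and let $K>0$ and $\pi$ satisfy $L(S)\le KH_\pi(S)$ for all $S\subseteq I$. Then there is a code with at most $K$ shared jobs and at most $\varepsilon K+C$ private jobs. Moreover, (ii) can always be met using at most $(1-\pi_0+\varepsilon)K$ shared jobs.*

Each agent will write its distance to the nearer end of its range in a large base. The leading digit comes from jobs whose values are redundant enough to survive conflicts with other agents. The lower digits of all agents are produced jointly.

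Put $\delta=\varepsilon/(m_0+2)$ and $R_i=L_i/K\le1$. Fix a prime $T$ with
$$T\ge m_0^2/\delta,\qquad (1+1/m_0)^{\delta T}\ge2m_0, \tag{6}$$
and let $n=\lfloor K/T^2\rfloor$. All implied constants in this section depend only on $m_0$ and $\varepsilon$.

We may assume that $K$ is large, since otherwise binary coding takes $O(1)$ jobs. An agent with $R_i<\delta$ receives a binary code of at most $\delta K+1$ jobs and is removed. Moving its probability to $\pi_0$ preserves the hypothesis for the other agents. So we also assume $R_i\ge\delta$ for all $i$.

### 4.1 Coding the Leading Digits

The shared jobs are the pairs $(t,v)$ of a *layer* $t\in\{1,\dots,n\}$ and a point $v=(x,y)\in\mathbb F_T^2$. For agent $i$ such a job has *level*
$$d_i(v)=(x+iy)\bmod T.$$
Within a layer, each level has $T$ jobs, and two levels of different agents have exactly one job in common.

We first give each layer a priority order, that is, a bijection $\sigma_t:I\to\{1,\dots,m\}$. We use a theorem of Edmonds [5]. If $f$ is nondecreasing and submodular with $f(\emptyset)=0$, then every $R\ge0$ with $R(S)\le f(S)$ for all $S$ is bounded coordinatewise by a convex combination of the vectors of increments of $f$ along orders of $I$.

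Here $R(S)\le H_\pi(S)\le\log(|S|+1)$. Hence there are probabilities $\lambda_\sigma$ with
$$\bar R_i:=\sum_\sigma\lambda_\sigma\log\Bigl(1+\frac1{\sigma(i)}\Bigr)\ge R_i\qquad(i\in I).$$
Let $\sigma_t$ be an order that maximizes $t\lambda_\sigma$ minus its number of earlier uses. After each choice these deficits exceed $-1$ and sum to 0, so they stay bounded.

For $t=1,\dots,n+1$ define
$$\log\beta_{it}=\Bigl\lfloor(1-\delta)\,T\,\frac{R_i}{\bar R_i}\sum_{t'<t}\log\Bigl(1+\frac1{\sigma_{t'}(i)}\Bigr)\Bigr\rfloor,$$
and put $\beta_{i0}=1$ and $P_i=\beta_{i,n+1}$. These are nondecreasing integers with $\beta_{i1}=1$ and
$$\log\beta_{it}=(1-\delta)R_iTt+O(1). \tag{7}$$
In particular $P_i\ge4$ for large $K$. With $h=\sigma_t(i)$, (6) gives
$$\beta_{i,t+1}/\beta_{it}\le2(1+1/h)^{(1-\delta)T}\le(1+1/h)^T/h. \tag{8}$$

We now assign *base values*. A job of level $d$ and base value $a$ has value $aP_i^d$ for agent $i$. Fix $i$, a level and a layer $t$, and let $h=\sigma_t(i)$. Define
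$$F_0=h,\qquad f_\nu=\lfloor F_{\nu-1}/h\rfloor,\qquad F_\nu=F_{\nu-1}+f_\nu.$$
The $\nu$-th of the $T$ shared jobs, say $j$, gets base value $\beta_{it}f_\nu+\xi_{ij}$. The integer $\xi_{ij}\in\{0,\dots,\beta_{it}-1\}$ is chosen later. For this level and layer we also add $h$ private *buffer jobs* of base value $\beta_{it}$.

The recursion is a variant of the known greedy rule for a partition that refines all partitions into $h$ parts. The next proof uses the completeness criterion of Brown [2].

**Lemma 3.** *Fix an agent $i$ and a level. Suppose that in each layer $t$ at most $\sigma_t(i)-1$ shared jobs of this level are withheld. Then every integer in $[0,P_i)$ is a sum of base values of remaining shared and buffer jobs of this level.*

*Proof.* Call a list complete if its subset sums are all integers from 0 to its total. Appending an integer between 0 and the total plus one preserves completeness. We show that the remaining jobs of the layers before $t$ form a complete list with total at least $\beta_{it}-1$. This is clear for $t=1$.

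Write $\beta=\beta_{it}$ and $h=\sigma_t(i)$. Append the buffer jobs, and then the remaining shared jobs in order. The $f_\nu$ are nondecreasing. So before position $\nu\le T+1$ the total is at least
$$\beta-1+\beta\bigl(F_{\nu-1}-(h-1)f_\nu\bigr)\ge\beta-1+\beta f_\nu.$$
Thus each remaining job can be appended.

The recursion gives $F_\nu-h+1\ge(1+1/h)(F_{\nu-1}-h+1)$. Therefore $f_{T+1}\ge(F_T-h+1)/h\ge(1+1/h)^T/h$. By (8), the final total is at least $\beta_{i,t+1}$. □

Let $e\in\{0,\dots,T-1\}^m$ be a vector of *leading levels*. Agent $i$ claims the shared jobs of its level $e_i$. A claimed job in layer $t$ is *awarded* to the claimant with the smallest $\sigma_t(i)$. In each layer, agent $i$ loses at most one job to each agent that precedes it. Hence Lemma 3 applies to its awarded jobs.

Unclaimed jobs are called *free*. Whether $(t,v)$ is free depends only on $v$. Every level $d\ne e_i$ of agent $i$ contains at least $T-m+1\ge(1-\delta)T$ free points.

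### 4.2 Coding the Lower Digits

For given $e$, call the pairs $(i,d)$ with $d<e_i$ *lower digits*.

**Lemma 4.** *One can choose the $\xi_{ij}$ and add $O(n^{3/4})$ private correction jobs, each with a level and a base value in $[0,P_i)$, such that the following holds for every $e$. For any prescribed residues modulo $P_i$ at the lower digits $(i,d)$, some assignment of free jobs and correction jobs gives each agent $i$ base values with the prescribed sum on each level $d<e_i$. It uses at most $(1-\pi_0+\delta)K$ free jobs.*

*Proof.* Fix $e$, and let $\Gamma$ be the product of the groups $\mathbb Z/P_i\mathbb Z$ over all lower digits $(i,d)$. For a map $z$ from the free jobs to $\{0,\dots,m\}$, define $\Phi(z)\in\Gamma$ as follows. Its coordinate $(i,d)$ is the total base value of the jobs of level $d$ that $z$ gives to $i$. By (7),
$$\log|\Gamma|=\sum_{(i,d)}(1-\delta)R_iTn+O(1). \tag{9}$$

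Call $z$ *typical* if, for every free point and every interval of $\ell$ layers, each symbol $i\in\{0,\dots,m\}$ occurs $\ell\pi_i\pm n^{2/3}$ times. Let $Z,Z'$ be independent maps whose entries are independent with distribution $\pi$. For large $n$, Hoeffding's inequality shows that $Z$ is typical with probability at least $1/2$. A typical map assigns at most $(1-\pi_0+\delta)K$ jobs.

Choose the $\xi_{ij}$ independently and uniformly. We claim that every typical $z$ satisfies
$$\Pr_{\xi,Z'}[\Phi(Z')=\Phi(z)]\le2^{O(n^{3/4})}/|\Gamma|. \tag{10}$$

Let $\tau(i,d)$ be the last layer in which $z$ and $Z'$ give agent $i$ different sets of jobs of level $d$, or 0 if there is none. Given $Z'$, different coordinates of $\Phi$ depend on disjoint sets of variables $\xi_{ij}$. If $\tau(i,d)\ge1$, the difference in coordinate $(i,d)$ contains, with coefficient $\pm1$, a variable that is uniform on $\beta_{i,\tau(i,d)}\le P_i$ consecutive integers. By (7),
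$$\log\Pr_\xi[\Phi(Z')=\Phi(z)\mid Z']\le-\sum_{(i,d)}(1-\delta)R_iT\,\tau(i,d)+O(1). \tag{11}$$

Next we bound the probability of a given vector $\tau$. For a free job put
$$S(t,v)=\{i\in I\mid d_i(v)<e_i,\ \tau(i,d_i(v))<t\}.$$
Partition $\{0,\dots,m\}$ into the singletons of $S(t,v)$ and one remaining class. For $\tau$ to occur, $Z'(t,v)$ must lie in the class of $z(t,v)$.

For fixed $v$, the set $S(t,v)$ grows with $t$. So the layers split into at most $m+1$ intervals on which it is constant. On such an interval of length $\ell$, the map $z$ visits a class of probability $q$ at least $\ell q-O(n^{2/3})$ times. These visits contribute at least $\ell q\log(1/q)-O(n^{3/4})$ to the negative logarithm of the probability. Indeed, if $q\ge1/n$ then $\log(1/q)\le\log n$, and otherwise $\ell q\log(1/q)=O(\log n)$. Using $H_\pi(S)\ge R(S)$ and the number of free points per level, we obtain
$$\begin{aligned}\log\Pr[\tau]&\le-\sum_{(t,v)\text{ free}}H_\pi(S(t,v))+O(n^{3/4})\\&\le-\sum_{(i,d)}(1-\delta)R_iT\,(n-\tau(i,d))+O(n^{3/4}).\end{aligned} \tag{12}$$
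There are at most $(n+1)^{mT}$ vectors $\tau$. Thus (9), (11) and (12) imply (10).

Let $E\subseteq\Gamma$ be the image of the typical maps. For fixed $\xi$, the Cauchy–Schwarz inequality shows that $Z$ and $Z'$ are both typical and have the same image with probability at least $1/(4|E|)$. By (10), the expectation of $|\Gamma|/|E|$ is at most $2^{O(n^{3/4})}$. We sum over the $T^m=O(1)$ vectors $e$ and fix $\xi$ such that $E$ has density $\theta\ge2^{-O(n^{3/4})}$ for all of them.

We finish with the covering argument of Babai and Erdős [1]. For uniform $g\in\Gamma$, the complement of $E\cup(E+g)$ has expected density $(1-\theta)^2$. By iteration there are $g_1,\dots,g_h$ such that the translates of $E$ by their subset sums miss a fraction at most $(1-\theta)^{2^h}$ of $\Gamma$. Since $\log|\Gamma|=O(n)$, they miss nothing for some $h=O(n^{3/4})$.

For every $e$, every $g_\nu$ and every lower digit $(i,d)$, give agent $i$ a correction job of level $d$. Its base value is the corresponding coordinate of $g_\nu$. Every element of $\Gamma$ is then obtained from a typical map and suitable correction jobs. □

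### 4.3 Enforcing the Range

*Proof of Theorem 3.* Choose a power of two $Q=O(n)$ such that the base values introduced so far total less than $QP_i$ on each level of each agent $i$. On every level add private *carry jobs* of base values $P_i,2P_i,4P_i,\dots,QP_i$.

Let $X_i$ consist of the shared jobs and the private jobs of agent $i$ introduced so far, and let $V_i=a_i(X_i)$. Every level has total base value below $3QP_i$. As $P_i\ge4$,
$$P_i^T\le V_i<4QP_i^T. \tag{13}$$
We first construct a code with ranges $V_i$.

For each $e$, let $X_{i,e}\subseteq X_i$ consist of all jobs on levels below $e_i$, together with the private and the awarded jobs of agent $i$ on level $e_i$. Give agent $i$ private *selector jobs*: one lower selector of value 0, and for each $e$ an upper selector of value $V_i-a_i(X_{i,e})$. One equation demands exactly one selector. For each $e$, a further equation demands
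$$|Y\cap(X_i\setminus X_{i,e})|+|X_i|\,y_e+\zeta_e=|X_i|.$$
Here $y_e$ indicates the upper selector for $e$, and $\zeta_e\in\{0,\dots,|X_i|\}$ is binary coded by $O(\log n)$ private jobs of value 0. These equations say precisely that the upper selector for $e$ excludes $X_i\setminus X_{i,e}$. So every admissible set has value at most $V_i$, which is (i).

For (ii), let $0\le r\le V$ and $\rho_i=\min\{r_i,V_i-r_i\}$. Let $e_i\le T-1$ be largest with $\sum_{d<e_i}QP_i^{d+1}\le\rho_i$. By maximality and (13), we can write
$$\rho_i=\sum_{d<e_i}(QP_i+\rho_{id})P_i^d+\rho_i'P_i^{e_i},\qquad 0\le\rho_{id}<P_i,\quad0\le\rho_i'<2QP_i. \tag{14}$$

If $\rho_i=r_i$, agent $i$ takes the lower selector, and the jobs it *takes* from $X_{i,e}$ must have total value $\rho_i$. Otherwise it takes the upper selector for $e$, and the jobs it *omits* from $X_{i,e}$ must have total value $\rho_i$. In either case call these jobs *counted*.

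Apply Lemma 4 to all agents at once, so that the counted jobs of level $d<e_i$, carry jobs aside, have total base value congruent to $\rho_{id}$ modulo $P_i$. This is possible in both cases, because prescribing the residue of the omitted jobs amounts to prescribing that of the taken jobs. The counted total is below $QP_i$. Counting suitable carry jobs makes it exactly $QP_i+\rho_{id}$.

On level $e_i$, Lemma 3 and the carry jobs provide a set of base value $\rho_i'$ to be counted. By (14), agent $i$ obtains value $r_i$. The sets taken are disjoint, since claimed jobs are used only by the agents to which they are awarded. At most $mTn\le\delta K$ jobs are claimed. So at most $(1-\pi_0+2\delta)K$ shared jobs are used.

Finally, (7) and (13) give $\log V_i=(1-\delta)L_i+O(\log K)$. Since $\delta K\le L_i\le K$, we have $V_i\le U_i$ for large $K$. Lemma 2 extends the range to $U_i$ with at most $\delta K+O(\log K)$ jobs. There are at most $m^2Tn\le\delta K$ buffer jobs and $O(K^{3/4})$ other private jobs. Including the agents removed at the start, the number of private jobs is at most
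$$(m_0+1)\delta K+O(K^{3/4})\le\varepsilon K$$
for large $K$. □

## 5 Shared Coding for an Arbitrary Number of Agents

The constant in Theorem 3 depends on the number of agents. To remove this dependence, we treat agents with small $\pi_i$ as in the example of section 2: they take one job per digit, chosen by a matching.

### 5.1 Employing Matchings

Suppose agent $i$ has $n_i$ digit positions in base $q_i\ge2$. A *label* consists of an agent, one of its positions and one of the $q_i$ digits. The next lemma is a standard random expansion argument, going back to Pinsker [8].

**Lemma 5.** *For $\varepsilon\in(0,1/2)$ there is $\Lambda>0$ with the following property. Put $D_i=\lceil\Lambda\log q_i\rceil$. Let $W$ be a set with $\sum_in_i\le|W|/\varepsilon$ and $D_in_iq_i\le|W|$ for all $i$. Then the labels can be given subsets of $W$, disjoint for labels of the same agent, such that any $h$ labels together have at least $\min\{h/\varepsilon,(1-\varepsilon)|W|\}$ elements.*

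*Proof.* Choose $\Lambda$ so large that
$$q\theta^D\le\frac{\varepsilon^2\theta}3\Bigl(\frac\theta9\Bigr)^{1/\varepsilon}\qquad\text{for all }q\ge2,\ D\ge\Lambda\log q,\ 0<\theta\le1-\varepsilon.$$
This is possible because $\theta^D\le\theta^{1+1/\varepsilon}(1-\varepsilon)^{D-1-1/\varepsilon}$ for $D\ge1+1/\varepsilon$.

Independently for each agent $i$, give its labels uniformly random disjoint sets of size $D_i$. Fix a subset of $W$ of size $t=\theta|W|\ge1$ with $\theta\le1-\varepsilon$. It contains the sets of a given family of labels with probability at most the product of the corresponding numbers $\theta^{D_i}$. Put
$$\mu=\sum_in_iq_i\theta^{D_i}\le\frac{\varepsilon t}3\Bigl(\frac\theta9\Bigr)^{1/\varepsilon},\qquad h_0=\lfloor\varepsilon t\rfloor+1.$$
The subset contains the sets of $h_0$ labels with probability at most
$$\mu^{h_0}/h_0!\le(3\mu/h_0)^{h_0}\le(\theta/9)^t.$$

There are at most $(3/\theta)^t$ subsets of size $t$, and $\sum_{t\ge1}3^{-t}<1$. So for some choice, every subset of size $t\le(1-\varepsilon)|W|$ contains the sets of at most $\varepsilon t$ labels. Apply this to the union of the sets of $h$ labels. □

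### 5.2 Combining the Codes

**Theorem 4.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $m$ and all integer ranges $U_1,\dots,U_m\ge1$,*
$$\max\{\kappa,m\}\le k^*\le(1+\varepsilon)(\kappa+m)+C_\varepsilon.$$

*Proof.* The lower bound is Theorem 2. For the upper bound let $\varepsilon<1/2$, and let $\pi$ attain the minimum in (5). Call agent $i$ *small* if $\pi_i\le\eta$ and *large* otherwise, where $\eta=\eta(\varepsilon)>0$ is sufficiently small.

Let $I_1$ be the set of large agents, so $|I_1|\le1/\eta$. Apply Theorem 3 to them with $K=\kappa$, after moving the probabilities of the small agents to $\pi_0$. This takes at most $\kappa$ shared jobs and $\varepsilon\kappa+C$ private jobs, where $C$ depends only on $\varepsilon$. At most $(\pi(I_1)+\varepsilon)\kappa$ shared jobs are needed at a time.

A small agent satisfies $1\le L_i\le\kappa H_\pi(\{i\})\le\kappa\pi_i\log(3/\pi_i)$. Put
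$$q_i=\lceil\pi_i^{-1/(1+\varepsilon)}\rceil,\qquad n_i=\lceil L_i/\log q_i\rceil\le2L_i.$$
For small enough $\eta$,
$$n_i\le(1+2\varepsilon)\kappa\pi_i+1,\qquad D_in_iq_i\le4\kappa D_i\pi_i^{\varepsilon/(1+\varepsilon)}\log(3/\pi_i)\le\varepsilon\kappa. \tag{15}$$
The last step uses $D_i=O_\varepsilon(\log(1/\pi_i))$.

Add new jobs to the shared jobs to obtain a set $W$ of size $\lceil(1+3\varepsilon)\kappa\rceil+m$. Add a reserve $W'$ of $\lceil2\varepsilon|W|\rceil$ further jobs. The new jobs have zero values and coefficients for large agents. By (15), Lemma 5 applies to the small agents with both $W$ and $W'$. Each label receives the union of its two sets.

For each of its positions $d\in\{0,\dots,n_i-1\}$, a small agent has an equation demanding exactly one job labelled with that position. A job labelled with position $d$ and digit $z\in\{0,\dots,q_i-1\}$ has value $zq_i^d$. At the top position $d=n_i-1$ the value is instead $\min\{zq_i^d,\,U_i-q_i^d+1\}$. Unlabelled jobs have value 0. Since $q_i^{n_i-1}<U_i+1\le q_i^{n_i}$, the possible totals are exactly $0,\dots,U_i$. This gives (i).

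For (ii), first serve the large agents, and let $X\subseteq W$ be the set of shared jobs they use. By (15), $|X|+\sum_in_i\le|W|$, where the sum is over the small agents. These agents request one label per position. Consider $h$ of the requested labels.

- If $h\le\varepsilon|W|$, they have at least $h$ jobs in $W'$.
- If $h>\varepsilon|W|$, they have at least $(1-\varepsilon)|W|$ jobs in $W$ and at least $\varepsilon|W|$ jobs in $W'$. At least $|W|-|X|\ge h$ of these lie outside $X$.

By Hall's theorem, the requests can be served by distinct jobs outside $X$.

The code has at most $|W|+|W'|+\varepsilon\kappa+C\le(1+9\varepsilon)(\kappa+m)+C+3$ jobs. Rescaling $\varepsilon$ and applying Lemma 1 completes the proof. □

**Corollary 1.** *Let all ranges equal $U$, and put $\gamma=\log(U+1)/\log(m+1)$.*

1. *If $\gamma\to\infty$, with $m$ fixed or not, then $k^*=(1+o(1))\gamma m$.*
2. *If $m\to\infty$ and $\gamma$ tends to a finite limit $\gamma_0$ that is not an integer, then $k^*=(\lceil\gamma_0\rceil+o(1))m$.*

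*Proof.* Taking $S=I$ in (5) gives $\kappa\ge\gamma m$. For uniform $\pi$, the entropy $H_\pi(S)$ is a concave function of $|S|$, with value 0 at 0 and $\log(m+1)$ at $m$. Hence $H_\pi(S)\ge|S|\log(m+1)/m$. So uniform $\pi$ is optimal and $\kappa=\gamma m$. The first claim now follows from Theorem 4.

For the second claim, choose $\varepsilon$ with $(1+\varepsilon)\gamma_0<\lceil\gamma_0\rceil$ and use uniform $\pi$ in the preceding proof. For large $m$, all agents are small and $n_i=\lceil\gamma_0\rceil$. Then $X$ is empty, and the argument works with $|W|=m\lceil\gamma_0\rceil\ge\kappa$. It gives $k^*\le(1+2\varepsilon)m\lceil\gamma_0\rceil+1$. In particular $\log(k^*+1)=(1+o(1))\log m$, so the second bound of Theorem 2 gives $k^*\ge m\lceil\gamma_0\rceil$ for large $m$. □

## 6 Conclusions and Outlook

For integer weights and bounds, and exact replacements as defined in section 2, the results are as follows.

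- If capacities are not raised beyond $b_i+u_i$ and the additional jobs must work for all base capacities, separate binary codes are optimal.
- If capacities may be raised, the optimum is $(1+o(1))\kappa$ whenever $\kappa/m\to\infty$. For all ranges it is determined up to a factor $2+\varepsilon$ and an additive constant.
- For equal ranges with $\log(U+1)/\log(m+1)\to\infty$, sharing saves a factor $(1+o(1))\log(m+1)$ and no more. Two agents need about $1.262\log U$ jobs instead of $2\log U$. The single agent of [4] is the only case in which binary coding is asymptotically optimal.

These results concern the number of jobs. The codes depend only on the ranges, but their existence is shown probabilistically, the constants are large, and Lemma 1 introduces large coefficients. We make no claim about the running times of solvers.

Two questions remain. The first is whether explicit codes with moderate constants reach the entropy bound. The second is how the number of jobs decreases as the permitted capacity increase $\Delta$ grows from zero.
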